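# Open-loop contraction of quadratic systems and of the three-dimensional Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies feedforward contraction for quadratic systems with an additive input, which is absent from the Jacobian. First, we consider the Navier–Stokes and Euler equations on the three-dimensional torus, forced on twelve Fourier modes. We show that every continuous map from a compact set of smooth velocity fields to smooth velocity fields is uniformly approximated by the solution map of a single input. Second, for positive viscosity and any ball of initial data in $H^1$, we construct one periodic input under which all these solutions stay smooth forever and contract in $L^2$, at any prescribed rate, to a periodic solution. Third, for quadratic systems in $\mathbb R^n$ satisfying a controllability condition and a Lie rank condition, contraction on a given ball is achievable if and only if the divergence of the drift is negative somewhere. The inputs depend on the set of initial data, and their amplitude is not constrained.

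## I. Introduction

A contractive system forgets its initial condition exponentially fast [2], and under periodic forcing its solutions approach one periodic motion [3]. When the state cannot be measured, it is natural to ask whether the forcing itself can create this property.

Arkhis and Efimov [1] designed such a feedforward input for $\dot x=f(t,x)+u(t)G(t,x)$, assuming that the symmetric part of the Jacobian of $G$ is sign-definite on recurring time intervals. They asked what conditions allow a design when the input does not appear in the Jacobian. Lee, Burghi and Sepulchre [4] induce contraction near one trajectory for systems with a contractive inverse. Vibrational control gives a trace criterion for linear systems with parametric excitation [5], [7], and local results for nonlinear systems [6].

We address the question of [1] for quadratic systems, the principal example being an incompressible fluid. In three dimensions there is an extra difficulty: the input must also keep every solution under consideration from becoming singular.

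Controllability of these systems is well understood. The saturation method of Jurdjevic and Kupka [8] was brought to fluids by Agrachev and Sarychev [9]. It gives approximate controllability of the three-dimensional Navier–Stokes and Euler equations by finitely many modes [10]–[13]; see [14] for tracking in finite dimension. In these results the force is chosen after the initial state. The basic operation is a fast translation of the state space, which leaves the difference of two solutions unchanged. Steering a continuum of states by one input has been studied for finite-dimensional state spaces [15], [16]. Regularity for a whole ball of three-dimensional data is known when a term acting linearly on the state is added to the equation, such as a Coriolis force [17] or a random or deterministic transport term [18], [19].

This paper contains three results.

1. On the three-dimensional torus, with viscosity $\nu\ge0$, one force on twelve modes approximately realizes any continuous map on a compact set of smooth velocity fields (Theorem 1).
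2. If $\nu>0$, one periodic force on these modes prevents blow-up for all data in a given ball of $H^1$, and makes the solutions contract at any given rate (Theorem 2).
3. In $\mathbb R^n$, under a controllability condition and a Lie rank condition, the supremum of the achievable rates is the bound given by Liouville's formula (Theorem 3). A scalar input is allowed.

To our knowledge, these results are new. The main step is Lemma 5: the linearized Euler operators generate, after a suitable closure, all matrices acting on finitely many Fourier modes. Its closest predecessor is the computer-assisted theorem of Bedrossian and Punshon-Smith [20] that two-dimensional Galerkin truncations generate the traceless matrices. We borrow their use of commutators that are diagonal in the Fourier modes. Our proof treats the untruncated three-dimensional operators, using a Riesz projection and the poles of the pressure at complex wave vectors.

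**Notation**

- $\mathbb T^3=\mathbb R^3/2\pi\mathbb Z^3$ has coordinate $z$, and $e_1,e_2,e_3$ is the standard basis. The products $a\cdot b$ and $a\times b$ are extended bilinearly to $\mathbb C^3$.
- For an integer $s\ge0$, $H^s$ is the Sobolev space of real, divergence-free, mean-zero fields on $\mathbb T^3$. Its norm is $|x|_s=\|(-\Delta)^{s/2}x\|_{L^2}$ and its inner product is $\langle\cdot,\cdot\rangle_s$.
- $\mathcal H=\bigcap_sH^s$ carries the topology of all these norms. A set is bounded if it is bounded in each norm. Closed bounded sets are compact.
- $V_j=\{\xi\in\mathbb C^3:j\cdot\xi=0\}$ for $j\in\mathbb Z^3\setminus\{0\}$, and $V_0=\{0\}$. We identify $\xi\in V_j$ with the field $\xi e^{\mathrm ij\cdot z}$, and put $P_j=I-jj^\top/(j\cdot j)$.
- $W_j$ is the four-dimensional space of real fields in $V_j\oplus V_{-j}$.
- $[X,Y]=XY-YX$, the $E_{\mu\mu'}$ are matrix units, and the subscript $\mathbb C$ denotes complexification.

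## II. Preliminaries

Consider a quadratic system

$$\dot x=f(x)+u(t),\qquad f(x)=g+Ax+Q(x,x),\qquad u(t)\in U, \tag{1}$$

where $Q$ is symmetric and bilinear and $U$ is a finite-dimensional subspace. With $L_v=2Q(v,\cdot)$, its linearized dynamics is

$$\dot{\delta x}=J_f(x)\,\delta x,\qquad J_f(x)=A+L_x. \tag{2}$$

We write $\phi^u_t$ for the solution map of (1) from time $0$, and call $\phi^0_t$ the free flow.

**Definition 1.** An input makes (1) *contractive on a set $\Omega$ with rate $\lambda>0$* if all solutions with $x(0)\in\Omega$ exist for $t\ge0$, and there is $\gamma>0$ such that, along each of them,

$$|\delta x(t)|\le\gamma e^{-\lambda(t-t_0)}|\delta x(t_0)|,\qquad t\ge t_0\ge0 .$$

It makes (1) *incrementally exponentially stable* (IES) on $\Omega$ if the same holds with $\delta x$ replaced by the difference of any two of these solutions.

The *fluid system* is (1) with

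$$A=\nu\Delta,\qquad Q(x,y)=-\tfrac12P(x\cdot\nabla y+y\cdot\nabla x),\qquad g\in\mathcal H,\qquad U=W_{e_1}\oplus W_{e_2}\oplus W_{e_3}, \tag{3}$$

where $\nu\ge0$ and $P$ is the Leray projection. The body force $g$ is arbitrary and need not belong to $U$. For this system, the norm in Definition 1 is $|\cdot|_0$. We use the following classical facts [21]–[23].

**(F1)** For $v,y\in\mathcal H$ we have $\langle Q(y,y),y\rangle_0=0$ and

$$|\langle Q(y,y),y\rangle_s|\le C_s|y|_3|y|_s^2,\qquad |\langle L_vy,y\rangle_s|\le C_s|v|_{s+3}|y|_s^2 .$$

The operator $L_v$ generates a group $e^{tL_v}$ on $\mathcal H$, bounded in each norm locally uniformly in $t$.

**(F2)** For a smooth input and data in $\mathcal H^2$, the system (1)–(2) has a unique maximal smooth solution, which continues as long as $|x|_3$ is bounded. Its domain is open in time and data, and it depends continuously on both. The maps $\phi^u_t$ are injective.

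**(F3)** Let $\nu>0$ and $R>0$. There is $h_0>0$ such that the free strong solutions with $|x(0)|_1\le R$ exist on $[0,h_0]$, are unique, and are uniformly bounded in $H^1$. As elements of $H^1$ they are continuous in time and data, and continuously differentiable in the data, with derivative given by (2). For each $t\in(0,h_0]$, the pairs $(x(t),\delta x(t))$ with $|x(0)|_1\le R$ and $|\delta x(0)|_0\le1$ form a bounded subset of $\mathcal H^2$. Moreover,

$$\langle J_f(x)\xi,\xi\rangle_0\le C_\nu|x|_1^4|\xi|_0^2. \tag{4}$$

For $a\in V_k$, put $N_{a,k}=\mathrm iL_{ae^{\mathrm ik\cdot z}}$. This operator maps $V_j$ to $V_{j+k}$, and for $j+k\ne0$,

$$N_{a,k}\,\xi=P_{j+k}\big[(a\cdot j)\xi+(\xi\cdot k)a\big],\qquad\xi\in V_j. \tag{5}$$

Note also that $Q(v,v)=0$ for every $v\in W_k$.

## III. Problem statement

Given a ball $\Omega$ and a rate $\lambda$, we seek a periodic input that makes (1) contractive and IES on $\Omega$. The input acts on (2) only through the state. We therefore first determine which transformations of the pair $(x,\delta x)$ can be produced in a short time.

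A *pulse* of duration $\tau$ is an input in $C_c^\infty((0,\tau);U)$. For a map $\Psi$, put $\widehat\Psi(x,\delta x)=(\Psi(x),D\Psi(x)\delta x)$. Likewise, $\widehat\phi^u_t$ denotes the solution map of (1)–(2).

**Definition 2.** A continuous polynomial map $\Psi:\mathcal H\to\mathcal H$ is *realizable* if, for every compact $K\subset\mathcal H^2$, every $s$ and every $\varepsilon>0$, there is a pulse $u$ of duration $\tau<\varepsilon$ such that $\widehat\phi^u_\tau$ is defined on $K$ and $|\widehat\phi^u_\tau-\widehat\Psi|_s<\varepsilon$ on $K$.

The same definition applies with $\mathbb R^n$ in place of $\mathcal H$. Convergence of maps will always mean uniform convergence of the $\widehat\Psi$ on compact sets, in every norm.

## IV. Main results

### A. Maps realized by one input

The first result concerns both the Navier–Stokes and the Euler equations.

**Theorem 1.** *Consider the fluid system (3) with $\nu\ge0$. Let $K\subset\mathcal H$ be compact and let $\Psi:K\to\mathcal H$ be continuous. For every $T>0$, $s\ge0$ and $\varepsilon>0$, there is a smooth input $u:[0,T]\to U$ such that all solutions starting in $K$ are smooth on $[0,T]$ and*

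$$\sup_{x\in K}|\phi^u_T(x)-\Psi(x)|_s<\varepsilon .$$

*Moreover, every constant map is realizable.*

The proof uses five lemmas. The first three adapt the scaling and saturation method of [8]–[13] so that it also follows the displacement $\delta x$.

**Lemma 1.** *Let $\Theta$ be a finite composition of realizable maps and free flows, the latter of total duration $\sigma\ge0$. Suppose that $\widehat\Theta$ is defined on a compact set $K$. Then, for all $s$ and $\varepsilon>0$, some pulse $u$ of duration $\tau<\sigma+\varepsilon$ satisfies $|\widehat\phi^u_\tau-\widehat\Theta|_s<\varepsilon$ on $K$. In particular, a continuous polynomial map that is a limit of such compositions with $\sigma\to0$ is realizable.*

*Proof.* Replace the realizable factors by pulses one at a time, in the order in which they act. At each stage, the image of $K$ under the preceding factors is compact. The composition of the later factors is defined and continuous near the next compact image. Hence a sufficiently accurate and short pulse changes the final map and the total duration arbitrarily little. ∎

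To study fast motions, fix $v,\delta v\in\mathcal H$ and write

$$x(t)=v/\tau+y(\theta),\qquad\delta x(t)=\delta v/\tau+\delta y(\theta),\qquad\theta=t/\tau\in[0,1].$$

Then (1)–(2) becomes

$$\begin{aligned}y'&=L_vy+w+\tau f(y),&w&=\nu\Delta v+Q(v,v)/\tau+\tau u(\tau\theta),\\ \delta y'&=L_v\delta y+\delta w+J_f(y)\delta v+\tau J_f(y)\delta y,\qquad&\delta w&=L_v\delta v/\tau .\end{aligned} \tag{6}$$

**Lemma 2.** *Suppose that $v,\delta v,w(\theta),\delta w,y(0),\delta y(0)$ range over a fixed bounded subset of $\mathcal H$. For all small $\tau$, the solutions of (6) exist on $[0,1]$ and stay in a bounded subset of $\mathcal H^2$ independent of $\tau$.*

*Proof.* By (F1) and $\langle\Delta y,y\rangle_s\le0$,

$$\big(|y|_s^2\big)'\le C_s'(1+\tau|y|_3)(1+|y|_s^2).$$

As long as $\tau|y|_3\le1$, this bounds each $|y|_s$ independently of $\tau$. For small $\tau$, the bound for $s=3$ keeps $\tau|y|_3<1$, so by (F2) the solution reaches $\theta=1$. The equation for $\delta y$ is linear, with operator $\tau\nu\Delta+L_{v+\tau y}$ and bounded forcing. Thus (F1) bounds $\delta y$ too. ∎

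Under these hypotheses, the last terms of both equations in (6) are $O(\tau)$ in every norm. By Duhamel's formula, deleting them changes the solution by $O(\tau)$.

**Lemma 3.** *All translations of $\mathcal H$ are realizable. So is $e^{L_v}$ for every $k\ne0$ and $v\in W_k$.*

*Proof.* Let $\mathcal T$ be the set of $v_0$ such that the translations by all real multiples of $v_0$ are realizable. By Lemma 1 it is closed under sums and limits. For $v_0\in U$, take $v=\delta v=0$ and $u(t)=\tau^{-1}\chi(t/\tau)v_0$, where $\chi\in C_c^\infty(0,1)$ has integral one. Then (6) gives $v_0\in\mathcal T$. So $\mathcal T$ is a closed subspace containing $U$.

Let $v_0\in\mathcal T$. Translate by $v_0/\sqrt\tau$, apply $\phi^0_\tau$, and translate back. This is (6) with $v=\sqrt\tau\,v_0$, $\delta v=0$ and $u=0$, so

$$y(1)=y(0)+Q(v_0,v_0)+O(\sqrt\tau),\qquad\delta y(1)=\delta y(0)+O(\sqrt\tau).$$

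Hence translation by $Q(v_0,v_0)$ is realizable. If $v_1\in\mathcal T\cap W_k$ and $v_2\in\mathcal T\cap W_j$, then $Q(v_1+tv_2,v_1+tv_2)=2tQ(v_1,v_2)$, so $Q(v_1,v_2)\in\mathcal T$. Taking real and imaginary parts, we obtain the rule

$$a\in V_k\cap\mathcal T_{\mathbb C},\quad\xi\in V_j\cap\mathcal T_{\mathbb C}\quad\Longrightarrow\quad N_{a,k}\xi\in\mathcal T_{\mathbb C}.$$

Suppose that $V_j,V_k\subset\mathcal T_{\mathbb C}$ and $\omega=j\times k\ne0$. Take $a=\omega\times k$ in (5). The choice $\xi=\omega$ gives $-|\omega|^2\omega$. The choice $\xi=\omega\times j$ gives $|\omega|^2P_{j+k}(\omega\times(k-j))$, whose product with $\omega\times(j+k)$ is $|\omega|^4(|k|^2-|j|^2)$. Therefore $V_{j+k}\subset\mathcal T_{\mathbb C}$ if $|j|\ne|k|$.

The first choice, with $j=e_1$ and $k=e_2$, gives the vector $e_3\in V_{(1,1,0)}$. Applying $N_{e_1,e_3}$ and $N_{e_2,e_3}$ to it gives the projections of $e_1+e_3$ and $e_2+e_3$, which span $V_{(1,1,1)}$. From any lattice point off the coordinate axes, the preceding paragraph allows every step $\pm e_i$. Such points are connected to $(1,1,1)$ by unit steps avoiding the axes, and every nonzero point on an axis is adjacent to one of them. Thus $\mathcal T_{\mathbb C}$ contains every $V_j$, and $\mathcal T=\mathcal H$.

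Finally, let $v\in W_k$. Translate by $v/\tau$, apply $\phi^0_\tau$, and translate back. In (6) we have $w=\nu\Delta v$ and $\delta v=0$. The limit as $\tau\to0$ is an affine map with linear part $e^{L_v}$, and a further translation removes its constant term. ∎

Let $\mathcal B$ be the algebra of linear operators on $\mathcal H$ that are bounded in each norm $|\cdot|_s$. Write $C_m\to C$ in $\mathcal B$ if the $C_m$ are uniformly bounded in each norm and $C_mx\to Cx$ for every $x\in\mathcal H$. This implies uniform convergence on compact sets. Define

$$\mathfrak b=\{C\in\mathcal B:\ e^{tC}\text{ is realizable for all }t\in\mathbb R\}.$$

**Lemma 4.** *The set $\mathfrak b$ is a vector space, closed under convergence in $\mathcal B$. Suppose that each of $X,Y$ either belongs to $\mathfrak b$ or equals $L_v$ for some $v$ in some $W_k$. If $[X,Y]\in\mathcal B$, then $[X,Y]\in\mathfrak b$.*

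*Proof.* If $C_m\to C$ in $\mathcal B$, then $(I+C_m/m)^m\to e^C$, by the binomial formula and dominated convergence. So $e^C$ is realizable whenever all the maps $I+C_m/m$ are. Applied to the maps $e^{X/m}e^{Y/m}$ and $e^{X_m/m}$, with $X,Y,X_m\in\mathfrak b$, this gives closure under sums and limits.

For commutators, the following identity holds on $\mathcal H$:

$$[e^{hX},e^{hY}]=\int_0^h\!\!\int_0^he^{\sigma X}e^{\sigma'Y}[X,Y]\,e^{(h-\sigma')Y}e^{(h-\sigma)X}\,d\sigma'\,d\sigma .$$

With $h=m^{-1/2}$, it shows that $e^{hX}e^{hY}e^{-hX}e^{-hY}=I+C_m/m$, where $C_m\to[X,Y]$ in $\mathcal B$. The left side is realizable. Replacing $X$ by $tX$ completes the proof. ∎

An operator is a *finite matrix* if only finitely many of its blocks $V_j\to V_p$ are nonzero.

**Lemma 5.** *Every real finite matrix belongs to $\mathfrak b$.*

*Proof.* Let $\mathfrak f$ be the space of finite matrices in $\mathfrak b_{\mathbb C}$. For $v\in W_k$, the commutator of $L_v$ with a finite matrix is a finite matrix. By Lemma 4,

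$$[N_{a,k},\mathfrak f]\subset\mathfrak f\qquad\text{for all }k\ne0,\ a\in V_k. \tag{7}$$

*Step 1: $\mathfrak f\ne\{0\}$.* Put $N_\pm=N_{e_2,\pm e_1}$ and $D=[N_+,N_-]$. These operators vanish on $V_j$ when $j_2=j_3=0$. On the other spaces $V_j$, use the coordinates

$$\alpha=|j|^2\xi_1,\qquad\beta=j_2\xi_3-j_3\xi_2,\qquad\text{in which}\qquad|\xi|^2=\frac{|\alpha|^2/|j|^2+|\beta|^2}{j_2^2+j_3^2}.$$

Write $r=|j|^{-2}$ and $r_\pm=|j\pm e_1|^{-2}$. Formula (5) gives

$$N_\pm(\alpha,\beta)=\big(j_2(1-r)\alpha,\ \ j_2\beta\mp j_3r\alpha\big).$$

Hence $D$ maps $V_j$ to itself by

$$D(\alpha,\beta)=\big(j_2^2(1-r)(r_+-r_-)\,\alpha,\ \ j_2j_3\,[2r-(1-r)(r_++r_-)]\,\alpha\big). \tag{8}$$

Here $r_+-r_-=O(|j|^{-3})$ and the square bracket is $O(|j|^{-4})$. Thus the block of $D$ on $V_j$ has norm $O(|j|^{-1})$. The blocks of $N_\pm$ have norm $O(|j|)$, so $D$ and $[D,N_\pm]$ lie in $\mathcal B_{\mathbb C}$. Since $D=2\mathrm i[L_{e_2\cos z_1},L_{e_2\sin z_1}]$, Lemma 4 shows that $D$ and $Y=[D,N_+]$ belong to $\mathfrak b_{\mathbb C}$.

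Let $\mathcal Y$ be the Banach space of operators with uniformly bounded blocks $V_j\to V_{j+e_1}$ and no other blocks, with the supremum norm. The map $\mathcal D=[D,\cdot]$ acts on $\mathcal Y$ block by block, with norms tending to zero. It is therefore compact, and its generalized eigenvectors for nonzero eigenvalues are finite matrices.

The subspace $\mathcal Y\cap\mathfrak b_{\mathbb C}$ is closed and invariant under $\mathcal D$. The resolvent of $\mathcal D$ preserves it near infinity, by the Neumann series, and hence on the whole resolvent set, which is connected. So the Riesz projections of $\mathcal D$ preserve it as well.

Let $\pi(Z)$ be the $(\alpha,\alpha)$ entry of the block $V_{(0,2,0)}\to V_{(1,2,0)}$ of $Z\in\mathcal Y$. By (8), $D$ is zero on the first space and equals $\operatorname{diag}(-2/5,0)$ on the second. Hence

$$\pi\circ\mathcal D=-\tfrac25\,\pi,\qquad\pi(Y)=-\tfrac25\cdot\tfrac32\ne0 .$$

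The Riesz projection $\mathcal P$ at $-2/5$ therefore satisfies $\pi(\mathcal PY)=\pi(Y)\ne0$. Thus $\mathcal PY$ is a nonzero element of $\mathfrak f$.

*Step 2: if $j\times p\ne0$ and the only nonzero block of $X$ is $V_j\to V_p$, then $[X,\mathfrak f]\subset\mathfrak f$.* Fix $F\in\mathfrak f$ and $c\in\mathbb C^3$. For $\kappa\in\mathbb Z^3\setminus\{j,p\}$, put

$$k=\kappa-j,\qquad l=p-\kappa,\qquad a=k\times c,\qquad b=\kappa\times p,\qquad C(\kappa)=[N_{b,l},N_{a,k}].$$

Then $a\in V_k$ and $b\in V_l$. By (7) and the Jacobi identity, $[C(\kappa),F]\in\mathfrak f$.

The operator $C(\kappa)$ maps $V_q$ to $V_{q+p-j}$, a shift independent of $\kappa$. So $[C(\kappa),F]$ lies in a fixed finite-dimensional space and involves the blocks of $C(\kappa)$ for a fixed finite set of $q$. By (5), these blocks are rational in $\kappa$. The only denominator depending on $\kappa$ is

$$(\kappa+q-j)\cdot(\kappa+q-j)\ \text{ in }N_{b,l}N_{a,k},\qquad(\kappa-q-p)\cdot(\kappa-q-p)\ \text{ in }N_{a,k}N_{b,l}.$$

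A polynomial that vanishes on all but finitely many points of $\mathbb Z^3$ is zero. Consequently the rational extension of $[C(\kappa),F]$ lies in $\mathfrak f$ for all *complex* $\kappa$ at which these finitely many denominators are nonzero.

Multiply by $\kappa\cdot\kappa$, and let $\kappa$ tend to a small nonzero point of the cone $\kappa\cdot\kappa=0$. Near the origin only two denominators can vanish: the first for $q=j$, and the second for $q=-p$.

The case $q=-p$ contributes nothing. Indeed, $b\cdot p=b\cdot\kappa=0$, so $N_{b,l}\xi=(\xi\cdot l)b$ for $\xi\in V_{-p}$, and this has no pole.

For $q=j$ and $\xi\in V_j$, formula (5) gives

$$\zeta:=N_{a,k}\xi=(a\cdot j)\xi+(\xi\cdot\kappa)a-\frac{2(a\cdot j)(\xi\cdot\kappa)}{\kappa\cdot\kappa}\,\kappa,\qquad N_{b,l}\zeta=(\zeta\cdot p)\,b .$$

The limit is therefore $2(a\cdot j)(\kappa\cdot p)\,[X_\kappa,F]$, where $X_\kappa$ has the single block

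$$X_\kappa:V_j\to V_p,\qquad X_\kappa\xi=p\times(\kappa\kappa^\top\xi).$$

A nonzero point of the cone is not a multiple of the real vector $j$. So $c$ can be chosen with $a\cdot j=c\cdot(j\times\kappa)\ne0$. We conclude that $[X_\kappa,F]\in\mathfrak f$ for small $\kappa$ on the cone with $\kappa\cdot p\ne0$. By homogeneity and continuity, this holds on the whole cone.

It remains to show that the $X_\kappa$ span all maps $V_j\to V_p$. Since $p\times\cdot$ is invertible on $V_p$, it suffices to consider the matrices $P_p\kappa\kappa^\top P_j$. Suppose that $Z=P_pZP_j$ annihilates all of them under the trace pairing. Then $\kappa^\top Z\kappa=0$ on the cone, so $Z+Z^\top$ is a multiple of $I$. This multiple is zero because $Zj=0$. Thus $Z$ is skew-symmetric and $Zj=Zp=0$. Its rank is even and at most one, so $Z=0$.

*Step 3: conclusion.* Choose an orthonormal basis of each $V_j$. The finite matrices $X$ with $[X,\mathfrak f]\subset\mathfrak f$ form a Lie algebra. For distinct basis indices $\mu,\mu'$, choose $\mu''$ whose wave vector is parallel to neither of theirs. By Step 2, this Lie algebra contains $E_{\mu\mu'}=[E_{\mu\mu''},E_{\mu''\mu'}]$. It therefore contains the simple Lie algebra $\mathfrak{sl}$ of all traceless finite matrices.

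A nonzero finite matrix cannot commute with all of $\mathfrak{sl}$. By Step 1, $\mathfrak f\cap\mathfrak{sl}$ is then a nonzero ideal of $\mathfrak{sl}$, so $\mathfrak{sl}\subset\mathfrak f$. Finally, any finite matrix $F$ is the limit in $\mathcal B_{\mathbb C}$ of the traceless matrices $F-(\operatorname{tr}F)E_{\mu\mu}$, as the wave vector of $\mu$ tends to infinity. ∎

**Remark 1.** Every Galerkin truncation of $Q$ preserves volume, so short pulses cannot shrink a ball in a truncated model. The last limit in the proof is where this obstruction disappears. The compensating expansion is placed in a remote mode, in which the given compact set is very thin.

*Proof of Theorem 1.* We first realize affine maps, then polynomials, and then adjust the time.

*Affine maps.* Use coordinates in a real Fourier basis. By Lemma 5, $M\oplus I$ is realizable for every square matrix $M$ of positive determinant, since $M$ is a product of exponentials. By passing to limits, the same holds for singular $M$. For arbitrary $M$, the maps $M\oplus0_m\oplus I$ with $m\ge1$ are thus realizable, and they converge to $M\oplus0$ as $m\to\infty$. So every real finite matrix is a realizable map. In particular the zero map is realizable, and by Lemma 3 so is every constant map.

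*Squaring.* Take $v_0=e_3\cos z_1+e_1\cos z_2$. Then $w_0=Q(v_0,v_0)=e_3\sin z_1\cos z_2$. Put $\ell(x)=\langle x,v_0\rangle_0/|v_0|_0^2$, so that $\ell(v_0)=1$ and $\ell(w_0)=0$. The map

$$M_\tau x=x+\tau^{-1/2}\ell(x)v_0$$

and its inverse are realizable. Apply (6) with $u=0$, $y(0)=x$, $\delta y(0)=\delta x$, $v=\sqrt\tau\,\ell(x)v_0$ and $\delta v=\sqrt\tau\,\ell(\delta x)v_0$. Uniformly on compact sets,

$$\widehat\phi^0_\tau(M_\tau x,M_\tau\delta x)=\big(M_\tau x+\ell(x)^2w_0,\ \ M_\tau\delta x+2\ell(x)\ell(\delta x)w_0\big)+O(\sqrt\tau).$$

The maps $M_\tau^{-1}$ fix $w_0$ and are bounded uniformly in $\tau$. Hence $M_\tau^{-1}\circ\phi^0_\tau\circ M_\tau$ converges to $S(x)=x+\ell(x)^2w_0$, and $S$ is realizable.

*Polynomials.* Given finitely many coordinates, a finite matrix can copy them into modes orthogonal to $v_0$ and $w_0$, and place any linear combination of them along $v_0$. Applying $S$ writes the square of this combination along $w_0$ and keeps the copies. Products are differences of squares. By repetition, every polynomial map with finitely many input and output coordinates is realizable.

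The compact set $\Psi(K)$ is uniformly approximated by its Fourier truncations, and the Fourier coordinates separate the points of $K$. By the Stone–Weierstrass theorem, such polynomial maps approximate $\Psi$ uniformly in $|\cdot|_s$. This proves the required estimate with $T$ replaced by some arbitrarily short duration.

*Prescribed time.* By (F2) and compactness of $\Psi(K)$, there is $\sigma\in(0,T)$ with the following property, uniformly in $x\in K$: a free solution starting sufficiently near $\Psi(x)$ in $\mathcal H$ stays within $\varepsilon/2$ of $\Psi(x)$ in $|\cdot|_s$ for time $\sigma$. By (F1) and (F2), there is $h\in(0,\sigma/2)$ such that free solutions with $|x(0)|_3\le1$ exist for time $h$.

Alternate pulses shorter than $\sigma/2$, which send the current image of $K$ into $\{|x|_3\le1\}$, with free flows of duration $h$. After finitely many rounds we reach a time $t_1\in(T-\sigma,T)$. By (F2), $\phi^u_{t_1}$ is a homeomorphism from $K$ onto a compact set. Approximate $\Psi\circ(\phi^u_{t_1})^{-1}$ on this set by a pulse shorter than $T-t_1$, and finish with the free flow. ∎

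**Remark 2.** In particular, one force steers any finite family of distinct smooth initial states arbitrarily close to independently chosen targets. The space $U$ was used only to realize translations, so any input space with that property can replace it.

### B. Control design for contraction of the Navier–Stokes equations

Viscosity turns a ball of initial states and displacements into a relatively compact subset of $\mathcal H^2$. A pulse can then collapse this set.

**Theorem 2.** *Consider the fluid system (3) with $\nu>0$. Let $R,\lambda,T,\varepsilon>0$ and $x^*\in\mathcal H$, and put $\Omega=\{x\in H^1:|x|_1\le R\}$. There is a smooth $T$-periodic input $u:\mathbb R\to U$ such that:*

1. *every solution with $x(0)\in\Omega$ exists for all $t\ge0$ and is smooth for $t>0$;*
2. *the system is contractive and IES on $\Omega$ with rate $\lambda$;*
3. *these solutions converge in $|\cdot|_0$, with rate $\lambda$, to one smooth $T$-periodic solution $\eta$;*
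4. *$|\eta(t)-x^*|_1<\varepsilon$, except during a fraction at most $\varepsilon$ of each period.*

*Proof.* We may assume $\varepsilon\le1/2$ and $R\ge|x^*|_1+1$. By (F3), choose $\rho>0$ and $h=T/m\le h_0$, with $m$ an integer, such that free solutions starting in $\{|x-x^*|_1\le\rho\}$ satisfy $|x-x^*|_1<\varepsilon$ for time $h$. Along them, (4) shows that $|\delta x|_0$ grows at most by the factor $\Lambda=\exp(C_\nu R^4h)$.

Let $K$ be the closure of the set of pairs $\widehat\phi^0_{h/2}(x,\delta x)$ with $x\in\Omega$ and $|\delta x|_0\le1$. It is compact in $\mathcal H^2$ by (F3). The constant map $x^*$ is realizable and has zero derivative. So some pulse of duration $\tau<\varepsilon h$ sends every point of $K$ to a pair with

$$|x-x^*|_1\le\rho,\qquad|\delta x|_0\le e^{-\lambda h}/\Lambda .$$

Apply this pulse on $[h/2,h/2+\tau]$, put $u=0$ elsewhere in $[0,h]$, and extend $u$ with period $h$. The period map $\Pi=\phi^u_h$ satisfies

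$$\Pi(\Omega)\subset\Omega,\qquad|D\Pi(x)\delta x|_0\le e^{-\lambda h}|\delta x|_0\quad\text{for }x\in\Omega. \tag{9}$$

The inclusion, with (F2) and (F3), proves item 1. It also shows that the solutions are uniformly bounded in $H^1$ for $t\ge0$. By (4), displacements grow by at most a fixed factor on any time interval of length $h$. Together with (9), this gives contraction.

Since $\Omega$ is convex, we can integrate (9) along segments, as in [1, Theorem 1]. This gives

$$|\Pi(x_1)-\Pi(x_2)|_0\le e^{-\lambda h}|x_1-x_2|_0 .$$

The difference of two solutions satisfies (2) with $x=(x_1+x_2)/2$, so (4) bounds its growth within a period. This gives IES.

The set $\Omega$ is complete for $|\cdot|_0$, so $\Pi$ has a unique fixed point in it. The corresponding solution is $\eta$, which proves item 3. Between consecutive pulses, $\eta$ is a free solution that starts within $\rho$ of $x^*$ and runs for a time less than $h$. This proves item 4. ∎

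**Remark 3.** The input depends on $\nu$, $g$ and the design parameters, but not on the initial state in $\Omega$. The velocity may be very large during the pulses. Item 1 concerns this particular forcing and says nothing about the regularity of unforced solutions.

### C. A necessary and sufficient condition in finite dimension

Now let $x\in\mathbb R^n$ in (1), with $n\ge2$ and arbitrary $g$ and $A$. No dissipativity is assumed, and $U$ may be one-dimensional.

**Assumption 1.** (i) The homogeneous system $\dot y=Q(y,y)+u$, $u\in U$, can be steered from any state to any other. (ii) The Lie algebra generated by the matrices $L_v$, $v\in\mathbb R^n$, contains all traceless matrices.

Define

$$\lambda^*=-\frac1n\inf_{x\in\mathbb R^n}\operatorname{div}f(x)\in(-\infty,+\infty].$$

**Theorem 3.** *Let Assumption 1 hold, and let $\Omega=\{|x|\le R\}$ with $R>0$. If $0<\lambda<\lambda^*$, a smooth periodic input makes (1) contractive and IES on $\Omega$ with rate $\lambda$, and entrains these solutions to one periodic solution. No input achieves a contraction rate above $\lambda^*$. In particular, contraction on $\Omega$ is achievable if and only if $\operatorname{div}f$ is negative somewhere.*

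*Proof.* By Liouville's formula, the transition matrix of (2) has determinant at least $e^{-n\lambda^*t}$. Contraction bounds this determinant by $\gamma^ne^{-n\lambda t}$. Hence $\lambda\le\lambda^*$.

For the converse, we first realize translations by Coron's return method [24]. The homogeneous system is analytic and controllable, so it satisfies the Lie rank condition. There is thus a piecewise constant input whose end point, starting from $0$, has rank $n$ as a function of the durations [25, Ch. 3]. Since $0$ is an equilibrium, an initial rest period lets us vary these durations with the total time fixed. The derivatives with respect to the switching times lie in the reachable space of the linearization, which is therefore controllable.

Continue this trajectory back to $0$. Smooth the input, restore the end point by the implicit function theorem, and rescale time. We obtain a pulse $\bar u$ on $[0,1]$ and a loop $\bar y$ from $0$ to $0$ with controllable linearization. Let $M$ be its transition matrix.

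In (1), put $\theta=t/\tau$, $x=\bar y(\theta)/\tau+y(\theta)$ and $u=\bar u(\theta)/\tau^2+w(\theta)/\tau$, where $w$ is a pulse on $[0,1]$. Then

$$y'=L_{\bar y}y+A\bar y+w+\tau f(y).$$

Letting $\tau\to0$ realizes $x\mapsto Mx+p$, and the choice of $w$ makes $p$ arbitrary. The curve $-\bar y(1-\theta)$ is also a loop of the homogeneous system, with transition matrix $M^{-1}$. It realizes an affine map with linear part $M^{-1}$. Composing the two gives all translations.

Fix $v$. Alternate short steps of the free flow, conjugated by the translation $v/\tau$, with translations in the direction $-f(v/\tau)$. By the product formula, these compositions approximate the flow of

$$f(x+v/\tau)-f(v/\tau)=L_vx/\tau+Ax+Q(x,x).$$

The time-$\tau$ map of this field tends to $e^{L_v}$, which is thus realizable by Lemma 1. By Assumption 1(ii) and the argument of Lemma 4, every matrix of determinant one is realizable.

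If some $L_v$ has nonzero trace, then $\lambda^*=+\infty$ and every map $x\mapsto cx$ with $c>0$ is realizable. Taking $c$ small gives a pulse satisfying (9), with $h$ its duration.

Otherwise $\lambda^*=-\operatorname{tr}A/n$, and we average over rotations as in [7]:

$$\bar f(x)=\int_{SO(n)}O^\top f(Ox)\,dO .$$

The even part $q$ of $\bar f$ vanishes. Indeed, a rotation $O$ equal to $-I$ on a plane containing $x$ and $q(x)$ gives $q(x)=q(Ox)=Oq(x)=-q(x)$. The linear part commutes with rotations, so its symmetric part is $-\lambda^*I$. The time-one map of $\bar f$ is therefore linear, with norm $e^{-\lambda^*}$.

By Carathéodory's theorem, $\bar f$ is a finite convex combination of the fields $O^\top f(O\,\cdot)$. The product formula and Lemma 1 approximate its time-one map in $C^1(\Omega)$ by pulses of duration $h\le1+o(1)$. Since $0<\lambda<\lambda^*$, one of them satisfies (9).

In both cases, repeat the pulse periodically and conclude from (9) as in Theorem 2. ∎

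## V. Examples

### A. Illustration for Theorems 2 and 3

Take $\nu>0$ and $g=c\,e_2\sin(2z_1)$ in (3). The free system has the Kolmogorov flow $x^*=g/(4\nu)$ as a steady state. The force $g$ is orthogonal to $U$, so the input cannot cancel it directly. Nevertheless, for every amplitude $c$, Theorem 2 gives a periodic input that entrains a prescribed ball of initial data. The limiting motion stays near this laminar flow outside short pulses.

For a scalar input, consider the rigid-body nonlinearity

$$\dot x=g+Ax+\begin{pmatrix}x_2x_3\\x_3x_1\\-2x_1x_2\end{pmatrix}+u(t)\,b,\qquad b=\begin{pmatrix}1\\2\\0\end{pmatrix}. \tag{10}$$

The vectors $b$, $Q(b,b)=-4e_3$ and $L_be_3=(2,1,0)^\top$ span $\mathbb R^3$, so the homogeneous system satisfies the Lie rank condition. Its free flow preserves volume and the Euclidean norm, hence is recurrent. These two properties imply controllability [25, Ch. 4]. Next,

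$$L_{e_1}=E_{23}-2E_{32},\qquad L_{e_2}=E_{13}-2E_{31},\qquad L_{e_3}=E_{12}+E_{21}.$$

Since $[L_{e_1},L_{e_2}]=2(E_{12}-E_{21})$ and $[E_{12},L_{e_1}]=E_{13}$, these matrices generate all traceless matrices. So (10) can be made contractive on any given ball if and only if $\operatorname{tr}A<0$. In that case the supremum of the rates is $-\operatorname{tr}A/3$, whatever the individual eigenvalues of $A$.

### B. Conservativeness of conditions

In finite dimension, $\Omega$ cannot be replaced by $\mathbb R^n$ when $Q\ne0$. Suppose that a continuous input gives contraction on $\mathbb R^n$, and let $\psi_\theta$ be the flow of $y'=Q(y,y)$. Taking $x(0)=y(0)/\tau$ and $t=\tau\theta$, and letting $\tau\to0$, gives $\|D\psi_\theta\|\le\gamma$ for $\theta\ge0$. Then $|y'(\theta)|\le\gamma|y'(0)|$, so solutions do not blow up. The symmetry $\psi_{-\theta}(y)=-\psi_\theta(-y)$ extends the bound to negative $\theta$. It follows that

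$$|y(\theta)|\le\gamma|y(0)|,\qquad|y'(\theta)|\ge|y'(0)|/\gamma .$$

But $y+\theta y'$ solves the linearized equation, so it is bounded. Hence $y'(0)=0$ for every initial state, that is, $Q=0$.

Assumption 1(ii) cannot simply be omitted either. The system $\dot x_1=x_1^2+u_1$, $\dot x_2=x_2+u_2$ satisfies (i) and has $\lambda^*=+\infty$. Yet $\delta x_2$ grows exponentially under every input.

## VI. Conclusion

An input that is absent from the Jacobian can still control the displacement dynamics of a quadratic system. For the Navier–Stokes and Euler equations on the three-dimensional torus, twelve forced modes suffice to approximate any continuous map on a compact set of smooth states. With positive viscosity, they give global regularity, contraction and entrainment at any rate on any prescribed ball of $H^1$. In finite dimension, under Assumption 1, volume growth is the only obstruction.

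The proofs give no useful bound on the size of the input. How must its amplitude grow with the radius, the rate and the Reynolds number? It also remains open whether the fluid results hold in domains with walls, with a localized force, or with a single scalar input.
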